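# Curvature-Constrained Nonparametric Instrumental Variables Estimation Under Generic Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what a smoothness-constrained nonparametric instrumental variables (NPIV) estimator converges to under a fixed failure of instrumental validity, and where that limit lies relative to the identified set of Deaner (2019). We study series two-stage least squares with a bounded scalar regressor and a bound on the second derivative. Under completeness and first-stage regularity conditions, and for an open and dense set of violations, the estimator converges uniformly at rate $\sqrt n$ to a spline with finitely many knots and is asymptotically Gaussian, however ill-posed the model. We then take an analytic exponential-family first stage with a bounded continuous scalar index, and a twice continuously differentiable structural function strictly inside the bound. We find the exact first-order asymptotics of the envelopes of the identified set as the violation shrinks. If the violation's series coefficients decay no faster than geometrically, the spline swings from one envelope to the other in every interval. Its bias is then asymptotically equal to the worst case, and more than four times that of the midpoint of the envelopes.

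## Introduction

In his textbook *Logic: Deductive and Inductive*, the English philosopher Carveth Read advised that "it is better to be vaguely right than exactly wrong". A researcher who doubts her instruments faces a choice of this kind. Deaner (2019) shows that without restrictions on the structural function, an arbitrarily small failure of validity can ruin an NPIV estimator (see also Deaner (2025)). Given a smoothness bound, there are two remedies. She can impose the bound on two-stage least squares, as in Newey & Powell (2003), so that the worst-case bias vanishes with the violation. Or she can bound the violation by a number $b$ and report the envelopes of the identified set, along with their midpoint.

These results concern the least favorable violation. They leave open what the constrained estimator does under a typical one. What does its limit look like, how quickly is the limit reached, and is it near the middle of the identified set or near the edge? We answer these questions for a bounded scalar regressor and the bound $|h''|\le c$ used in Deaner's application.

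Firstly, misspecification generically removes the ill-posedness. Under completeness and first-stage regularity conditions, there is an open and dense set of violations for which the limit is a quadratic spline whose second derivative jumps finitely many times between $c$ and $-c$. The whole estimated function converges to this spline at rate $\sqrt n$ and is asymptotically Gaussian. This is so even in severely ill-posed designs, where minimax rates under valid instruments are logarithmic (Chen & Christensen (2018)).

Secondly, we compute the envelopes. Let the first stage be an analytic exponential family with a bounded continuous scalar index, and let the structural function have a continuous second derivative strictly inside the bound. As $b\to0$, each envelope differs from the truth by an explicit function times $(\log\log(1/b)/\log(1/b))^2$, to first order.

Thirdly, in that setting the worst case is the typical case. Suppose the violation shrinks along a fixed direction whose coefficients in a certain orthonormal system decay no faster than geometrically. Then the spline asymptotically reaches both envelopes in every interval, and its bias matches the worst case, constant included. The midpoint has less than a quarter of this bias.

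Ai & Chen (2007) obtain $\sqrt n$-normality for smooth functionals of pseudo-true values in misspecified conditional moment models. Shen *et al.* (2026) study functionals of unconstrained least-squares solutions, under range conditions that make such solutions exist. Our limit theory covers the function itself and needs no range or source condition. The closest statistical precedent we know is Jankowski (2014), in which misspecification speeds up the Grenander density estimator.

Our population estimator is a 'quasi-solution' in the language of inverse problems (Clason & Klassen (2018)). The switching function and growth inequality that we use are adapted from bang-bang optimal control (Felgenhauer (2003), Christof & Wachsmuth (2018)). Gerth *et al.* (2021) give logarithmic stability bounds for the related Hausdorff moment problem. Those bounds concern the order of the worst-case error. Our exact constants rest on an inequality of Hörmander (1954), and our knot count uses a classical comparison of perfect splines (see Pinkus (1985)). We know of no earlier result that locates the constrained estimator relative to the envelopes.

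Section 1 describes the model. Section 2 derives the shape of the limit and the sampling theory. Section 3 compares the limit with the identified set. Appendix A contains auxiliary lemmas and Appendix B the proofs of the theorems.

## 1. NPIV Estimation Under a Curvature Bound

We observe iid draws of $(Y,X,Z)$, where $E[Y^2]<\infty$, $X\in[-1,1]$, and $Z$ is a vector of instruments with law $\mu_Z$. Let $A[h](Z)=E[h(X)|Z]$ and $g_0(Z)=E[Y|Z]$. Then:

$$g_0=A[h_0]+u_0$$

Here $h_0$ is the structural function and $u_0$ is the violation of instrumental validity. The parameter space $\mathcal H$ contains $h_0$ and consists of all functions whose derivative is Lipschitz with constant at most $c>0$.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(\mu_Z)$, and $|\cdot|_\infty$ for the (essential) supremum norm. We also use $\|\delta\|_V=|\delta(-1)|+\int|\delta'|$, which dominates $|\delta|_\infty$. The letter $C$ denotes a constant that may change between uses.

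Deaner's identified set is $\Theta_b=\{h\in\mathcal H:|g_0-A[h]|_\infty\le b\}$. Its pointwise supremum and infimum are the envelopes $\bar\theta$ and $\underline\theta$. The target of his central estimator is $h_{mid}=(\bar\theta+\underline\theta)/2$.

### 1.1. Assumptions on the Joint Distribution of X and Z

Let $k_x(z)=f_{X|Z}(x|z)$ denote the conditional density of $X$.

**Assumption 1.1 (Completeness).** i. $k_x(z)$ is bounded, and $x\mapsto k_x$ is continuous from $[-1,1]$ to $L_2(\mu_Z)$. ii. If $\nu$ is a finite signed measure on $[-1,1]$ and $\int k_x\,\nu(dx)=0$, then $\nu=0$.

**Assumption 1.2 (Analyticity).** For each $r\in L_2(\mu_Z)$, the function $x\mapsto\langle r,k_x\rangle$ extends analytically to a neighborhood of $[-1,1]$.

Assumption 1.1.ii strengthens ordinary completeness by allowing measures in place of functions. We maintain Assumption 1.1 throughout and use Assumption 1.2 only where stated.

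Let $\mathcal D_b=\{\delta:h_0+\delta\in\mathcal H,\ \|A[\delta]\|\le2b\}$. The space $\mathcal H$ is the sum of the affine functions and a set that is compact in $C^1$, and $A$ is injective. Therefore $A[\mathcal H]$ is closed and convex, and:

$$\sup_{\delta\in\mathcal D_b}\big(|\delta|_\infty+|\delta'|_\infty\big)\to0\quad\text{as }b\to0\tag{1.1}$$

Deaner's application also requires $0\le h\le1$. By (1.1) that restriction is slack for small $b$ if $0<h_0<1$, so we omit it.

### 1.2. The Pseudo-True Function

Let $h_*$ be the unique minimizer of $Q(h)=\|g_0-A[h]\|^2$ over $\mathcal H$. In Deaner's notation this is $A_{\mathcal H}^{-1}P_Z[g_0]$, with $P_Z$ the least-squares projection. Define the residual and the 'switching function':

$$r=g_0-A[h_*],\qquad q(t)=E[r(Z)(X-t)_+]$$

Then $q''(t)=\langle r,k_t\rangle$ and $q(1)=q'(1)=0$. Taylor's formula gives:

$$\langle r,A[\delta]\rangle=-\delta(-1)q'(-1)+\delta'(-1)q(-1)+\int q\delta''$$

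A function $h_*\in\mathcal H$ is the minimizer if and only if this is non-positive whenever $h_*+\delta\in\mathcal H$. That is equivalent to:

$$q(-1)=q'(-1)=0,\qquad h_*''=c\,\mathrm{sign}(q)\ \text{ a.e. on }\{q\ne0\}\tag{1.2}$$

Consequently, for $h_*+\delta\in\mathcal H$ we have $q\delta''\le0$ and:

$$D(\delta):=Q(h_*+\delta)-Q(h_*)=\|A[\delta]\|^2+2\int|q||\delta''|\tag{1.3}$$

We say the bound 'binds' if $q\not\equiv0$. If $A$ has dense range, the bound binds exactly when no element of $\mathcal H$ satisfies the NPIV moment condition.

## 2. The Constrained Estimator Under Misspecification

### 2.1. The Shape of the Limit

A 'perfect spline' is an element of $\mathcal H$ whose second derivative equals $\pm c$ and changes sign at finitely many points, its knots. We call $q$, and the corresponding $g_0$, 'regular' if $q''(\pm1)\ne0$ and $q'\ne0$ at every zero of $q$ in $(-1,1)$.

**Theorem 2.1.** *Suppose Assumption 1.1 holds.*

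*a. The regular reduced forms are open and dense in $L_2(\mu_Z)$. For each of them $h_*$ is a perfect spline.*

*b. Suppose Assumption 1.2 also holds. Then $h_*$ is a perfect spline whenever the bound binds. The set of $g_0$ at which the bound binds but regularity fails is null under every Gaussian measure on $L_2(\mu_Z)$ with injective covariance operator.*

Thus the limit generically has curvature of magnitude $c$ almost everywhere, whatever the curvature of $h_0$. If it has $K$ knots, a second difference over the longest piece shows that:

$$|h_*-h_0|_\infty\ge\frac{c-|h_0''|_\infty}{4(K+1)^2}$$

### 2.2. Convergence Rates and Asymptotic Normality

Let $\Psi_n$ be a vector of $L_n$ basis functions of $Z$, normalized so that $E[\Psi_n\Psi_n^\top]=I$. Let $\Pi_n$ be the $L_2(\mu_Z)$ projection onto their span. Write $\mathbb P_n$ for the sample mean and $\hat\Sigma_n=\mathbb P_n[\Psi_n\Psi_n^\top]$. The two-stage least squares objective is:

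$$\hat Q_n(h)=\mathbb P_n[\Psi_n(Y-h(X))]^\top\hat\Sigma_n^{-1}\,\mathbb P_n[\Psi_n(Y-h(X))]$$

Let $\hat h_n\in\mathcal H$ minimize $\hat Q_n$ over $\mathcal H$ up to an error $o_p(1/n)$. There is no second-stage regularization other than the bound.

**Assumption 2.1.** i. $\sup_z|\Psi_n(z)|^2=O(L_n)$, $L_n\to\infty$ and $L_n\log L_n/\sqrt n\to0$. ii. $\|g_0-\Pi_ng_0\|\to0$, and $\rho_n=\sup_x|k_x-\Pi_nk_x|_\infty$ satisfies $\sqrt n\rho_n(\rho_n+\|g_0-\Pi_ng_0\|)\to0$.

If the basis approximates every element of $L_2(\mu_Z)$ and $\rho_n=O(n^{-1/2})$, then part ii holds for every $u_0$. So with a sufficiently smooth first stage, the violation need not be smooth at all.

For regular $g_0$ with knots $\tau_1,\dots,\tau_K$, define $\varepsilon=Y-h_*(X)$ and:

$$\phi(x)=\big(1,\,x,\,(x-\tau_1)_+,\dots,(x-\tau_K)_+\big)^\top$$

$$\Gamma=E\big[A[\phi]A[\phi]^\top\big]+\frac1{2c}\mathrm{diag}\big(0,0,|q'(\tau_1)|,\dots,|q'(\tau_K)|\big)$$

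$$\psi=(\varepsilon-r(Z))A[\phi](Z)+r(Z)\phi(X)$$

The matrix $\Gamma$ is positive definite by completeness. We have $E[\psi]=0$ by (1.2) and $q(\tau_j)=0$.

**Theorem 2.2.** *Suppose Assumptions 1.1 and 2.1 hold.*

*a. If $g_0$ is regular then:*

$$\big\|\hat h_n-h_*-\phi^\top\Gamma^{-1}\mathbb P_n[\psi]\big\|_V=o_p(n^{-1/2})$$

*Hence $\sqrt n(\hat h_n-h_*)$ converges weakly in $C[-1,1]$ to $\phi^\top\Gamma^{-1}U$, where $U$ is centered normal with variance $E[\psi\psi^\top]$.*

*b. Suppose $q$ has finitely many zeros in $[-1,1]$, and let $d(t)$ be the distance to the nearest one. If $|q|\ge\kappa d^m$ for some $\kappa>0$ and $m\ge3$, then $\|\hat h_n-h_*\|_V=O_p(n^{-1/(m-1)})$. Under Assumption 1.2 these conditions hold for some $m$ whenever the bound binds.*

To first order, sampling noise can only shift the knots and the affine part of the spline. The estimation error is that of a finite-dimensional ridge-penalized IV estimator, and the misspecification itself supplies the penalty. The second term in $\psi$ is familiar from misspecified GMM (Hall & Inoue (2003)).

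The theorem does not conflict with minimax lower bounds, because it is pointwise in the data-generating process and excludes correct specification. It shows that a very precise NPIV estimate can be a symptom of invalid instruments.

## 3. The Limit and the Identified Set

We now let the violation shrink. Set $u_0=bu$, where $u$ is fixed and $|u|_\infty<1$. The functions $h_*$, $\bar\theta$ and $\underline\theta$ then depend on $b$.

**Assumption 3.1.** i. For some bounded scalar function $S$ of $Z$:

$$f_{X|Z}(x|Z)=a(x)\Lambda(S)\exp(T(x)S)$$

Here $\Lambda$ is the normalizing factor, and $a$ and $T$ are analytic near $[-1,1]$ with $a>0$ and $T'>0$. The law of $S$ dominates a positive multiple of Lebesgue measure on some interval. ii. $h_0$ is twice continuously differentiable and $|h_0''|_\infty<c$.

Without loss of generality, $T(\pm1)=\pm1$ and the interval is $[-s_0,s_0]$. Part i implies Assumption 1.2, and it implies Assumption 1.1 by uniqueness of Laplace transforms. Exponential families are the primitive example of completeness in Newey & Powell (2003). A homoskedastic normal first stage truncated to $[-1,1]$ has this form with $T(x)=x$.

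### 3.1. The Envelopes

Define:

$$N=\frac{\log(1/b)}{\log\log(1/b)},\qquad\sigma(x)=\frac{\sqrt{1-T(x)^2}}{T'(x)}$$

$$w_\pm(x)=\frac{\pi^2}{24c^2}\,\sigma(x)^2\,\big(c^2-h_0''(x)^2\big)\big(3c\pm h_0''(x)\big)$$

Let $bias(b)$ be the supremum of $|h_*-h_0|_\infty$ over all violations with $|u_0|_\infty\le b$.

**Theorem 3.1.** *Suppose Assumption 3.1 holds. As $b\to0$, uniformly on $[-1,1]$:*

$$N^2(\bar\theta-h_0)\to w_+,\qquad N^2(h_0-\underline\theta)\to w_-$$

*Furthermore, $N^2\,bias(b)\to\max\{|w_+|_\infty,|w_-|_\infty\}$. The same limit holds if, as in Deaner (2019), the supremum is restricted to violations in the range of $A$.*

Neither $a$ nor the law of $S$ appears in these limits. In linear IV, doubling the first-stage coefficient halves the bias from a given violation. Here it has no first-order effect.

### 3.2. The Bias in a Fixed Direction

Let $P_j$ be the polynomials of degree $j=0,1,\dots$ for which the functions $e_j=\Lambda(S)P_j(S)$ are orthonormal. Let $K_I$ be the number of knots of $h_*$ in the interior of an interval $I$.

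**Theorem 3.2.** *Suppose Assumption 3.1 holds and:*

$$\liminf_{j\to\infty}|\langle u,e_j\rangle|^{1/j}>0\tag{3.1}$$

*Then for small $b$ the bound binds and $h_*$ is a perfect spline. As $b\to0$, the following hold for every interval $I\subseteq[-1,1]$ of positive length.*

*a. $K_I/N\to\pi^{-1}\int_I dx/\sigma(x)$.*

*b. $N^2\inf_I|h_*-\bar\theta|\to0$ and $N^2\inf_I|h_*-\underline\theta|\to0$.*

*c. $|h_*-h_0|_\infty/bias(b)\to1$, and:*

$$\lim_{b\to0}\frac{|h_{mid}-h_0|_\infty}{|h_*-h_0|_\infty}\le\frac{|h_0''|_\infty}{3c+|h_0''|_\infty}<\frac14$$

*If (3.1) holds with $\limsup$ in place of $\liminf$, all of these conclusions hold along some sequence $b\to0$.*

The gap between the envelopes is of order $N^{-2}$ in the interior. So part b says that $h_*$ crosses asymptotically the whole gap in every interval. Part a says that the knots, transformed by $T$, follow the arcsine law. None of these limits depends on $u$.

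The conditions on $u$ are weak. By fact (A.1) below, the absolute coefficients of $P_j$ sum to at most $C^j$ for $j\ge1$. If the $\limsup$ is zero, then $\sum\langle u,e_j\rangle P_j$ is therefore an entire function, and it equals $E[u|S]/\Lambda(S)$ almost surely. Thus any kink or jump of $E[u|S]$ in $(-s_0,s_0)$ suffices for the last claim of the theorem.

Condition (3.1) itself holds almost surely for standard random violations. Let $Z$ be scalar, let $S$ be affine in $Z$, and draw $u$ from a Matérn Gaussian process, rescaled afterwards so that $|u|_\infty<1$. The reproducing kernel space of the process is a Sobolev space, in which $e_j$ has norm at most $C^j$. Since $\langle e_j,e_j\rangle=1$, the Cauchy–Schwarz inequality in that space shows that the unscaled $j$th coefficient has standard deviation at least $C^{-j}$. The Borel–Cantelli lemma then gives (3.1). By Theorem 2.1.b and Fubini's theorem, almost every draw also makes $g_0$ regular for almost every small $b$. Under Assumption 2.1, Theorems 2.2.a and 3.2 then apply together.

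### 3.3. Discussion

The constrained estimator spends all the curvature it is allowed on fitting the violation, and this drives it to the edges of the identified set. The midpoint averages the two edges, so most of the error cancels. Its remaining error, $(w_+-w_-)/(2N^2)$ to first order, has the sign of $h_0''$ like an ordinary smoothing bias. The comparison is unchanged if the researcher overstates the violation by any fixed factor.

The results have limits. They take $n\to\infty$ first and $b\to0$ second. $N$ grows so slowly that the formulas should not be used as numerical approximations at realistic values of $b$. Finally, violations that are polynomial in $S$ make $u/\Lambda$ entire, so Theorem 3.2 does not cover them.

## Conclusions

Under our conditions, a generic failure of validity makes curvature-constrained two-stage least squares converge at the parametric rate to a perfect spline. With an exponential-family first stage and a small generic violation, that spline has asymptotically the largest bias possible. This gives a reason to prefer the midpoint of the identified set that does not rely on a worst-case criterion. Future work could consider violations that shrink with the sample size, multivariate regressors, and envelopes for other first stages.

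## Appendix A: Auxiliary Results

Let $\mathbb G_n=\sqrt n(\mathbb P_n-E)$.

**Lemma A.1.** *If $U$ is a square-integrable vector function of $(Y,X,Z)$, then $E\sup_{\|\delta\|_V\le1}|\mathbb G_n[U\delta(X)]|\le4(E|U|^2)^{1/2}$.*

*Proof.* Each such $\delta$ is a mixture of indicators $1\{x\ge t\}$ against a signed measure of total variation at most one. So it suffices to take the supremum over indicators. Symmetrize, condition on the data, order the observations by $X_i$, and apply Doob's $L_2$ inequality. The first and last steps each cost a factor of two. ∎

Expanding in Legendre polynomials gives the following standard fact. For fixed $s_0>0$ and all $M\ge1$:

$$\sum_{j\le M}|p_j|\le C^M\Big\|\sum_{j\le M}p_js^j\Big\|_{L_2[-s_0,s_0]}\tag{A.1}$$

**Lemma A.2.** *Let $\nu$ be a signed measure on $[-B,B]$ with total variation at most $B$, and let $F_\nu(s)=\int e^{sy}\nu(dy)$. There is $C$, depending only on $B$ and $s_0$, such that for $0\le j\le M$ and $M\ge1$:*

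$$\Big|\int y^j\,\nu(dy)\Big|\le C^Mj!\,\big(\|F_\nu\|_{L_2[-s_0,s_0]}+1/M!\big)$$

*Proof.* The Taylor polynomial of degree $M$ is within $C^M/M!$ of $F_\nu$ on $[-s_0,s_0]$. Apply (A.1) to it. ∎

For $\alpha,\beta>0$, let $\mathcal E$ be the $2\pi$-periodic, mean-zero $C^1$ function with $\mathcal E''=-\beta$ for $|\theta|<\pi\alpha/(\alpha+\beta)$ and $\mathcal E''=\alpha$ on the rest of $[-\pi,\pi]$. Direct integration shows that its maximum is $\mathcal E(0)=W(\alpha,\beta)$ and its minimum is $\mathcal E(\pi)=-W(\beta,\alpha)$, where:

$$W(\alpha,\beta)=\frac{\pi^2\alpha\beta(\alpha+2\beta)}{6(\alpha+\beta)^2}$$

Its oscillation (maximum less minimum) is $\pi^2\gamma/2$, where $\gamma=\alpha\beta/(\alpha+\beta)$. Note that $w_\pm=\sigma^2W(c\mp h_0'',\,c\pm h_0'')$.

**Lemma A.3 (Bohr, Hörmander).** *Let $F$ be continuous and $2\pi$-periodic, with Fourier coefficients that vanish for $|j|<M$, where $M\ge1$ is an integer.*

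*a. The mean-zero primitive of $F$ is bounded by $\pi|F|_\infty/(2M)$.*

*b. If $F'$ is Lipschitz and $-\beta\le F''\le\alpha$, then $-W(\beta,\alpha)\le M^2F\le W(\alpha,\beta)$.*

*Proof.* Part a is Bohr's inequality; see Hörmander (1954) for both parts. We prove b to verify the constant.

Let $B(\theta)=(\theta-\pi)^2/(4\pi)$ on $[0,2\pi]$. Integration by parts gives $F(0)=-\int(B-P)F''$ for any trigonometric polynomial $P$ of degree below $M$. As a function of $y=\cos\theta$, $B=\pi^{-1}\arcsin^2\sqrt{(1+y)/2}$. This is a power series in $1+y$ with positive coefficients, so all its derivatives are positive on $(-1,1)$.

Let $P$ be the polynomial in $y$ that interpolates $B$ at the $M$ jumps of $\mathcal E''(M\theta)$ in $(0,\pi)$. By the interpolation remainder formula, $B-P$ has the sign of $-\mathcal E''(M\theta)$. Hence:

$$F(0)\le-\int(B-P)\,\mathcal E''(M\theta)\,d\theta=M^{-2}\mathcal E(0)$$

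Apply this to translates of $F$ and of $-F$. ∎

**Lemma A.4.** *Let $\delta'$ be Lipschitz on a compact interval $J$. Suppose $K$ points cut $J$ into pieces, on each of which either $\delta''\ge\alpha$ or $\delta''\le-\beta$. Then $K+4\ge|J|\sqrt{\gamma/(2\,\mathrm{osc}_J\delta)}$.*

*Proof.* Take any $\lambda>0$ with $\pi^2\gamma/(2\lambda^2)>\mathrm{osc}_J\delta$. Add a constant to $\lambda^{-2}\mathcal E(\lambda x)$ to obtain a function $G$ whose range contains $\delta(J)$ in its interior. Then $\delta-G$ alternates strictly in sign at the $p\ge\lambda|J|/\pi-1$ extrema of $G$ in $J$. So $(\delta-G)''$ has integrals of alternating sign over $p-2$ consecutive intervals. But $(\delta-G)''$ does not change sign within a piece, so $K+1\ge p-2$. Take the supremum over $\lambda$. ∎

## Appendix B: Proofs

### Proof of Theorem 2.1

**Part a.** A regular $q$ has finitely many zeros, so (1.2) makes $h_*$ a perfect spline. The residual of a projection onto a closed convex set is Lipschitz in $g_0$, so $g_0\mapsto q$ is continuous into $C^2$. Among functions with $q=q'=0$ at $\pm1$, regularity is open in $C^2$. This proves openness.

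For density, fix $g_0$ and write $q_\rho(t)=E[\rho(Z)(X-t)_+]$. Step functions with values $\pm c$ are weak-star dense in the ball of radius $c$ in $L_\infty$. Each equals $c\,\mathrm{sign}(p)$ for a regular polynomial $p(t)=\pm(1-t^2)^2\prod_j(t-t_j)$.

By Assumption 1.1.ii and the Hahn–Banach theorem, the functions $q_\rho''$ are dense in $C[-1,1]$. Those with $\int q_\rho''=\int tq_\rho''=0$ are therefore dense among the continuous functions satisfying these two constraints, which include $p''$. So $p$ is a $C^2$ limit of functions $q_\rho$ with $q_\rho(-1)=q_\rho'(-1)=0$. We obtain regular functions $q_{\rho_i}$ of this kind with $c\,\mathrm{sign}(q_{\rho_i})\to h_*''$ weak-star.

The function $q+sq_{\rho_i}$ is regular for almost every $s>0$. Indeed, a multiple zero at a point where $q_{\rho_i}\ne0$ makes $s$ a critical value of $-q/q_{\rho_i}$, and Sard's theorem applies. Each of the finitely many remaining points rules out at most one $s$.

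Let $h_{i,s}$ have second derivative $c\,\mathrm{sign}(q+sq_{\rho_i})$ and the same value and slope as $h_*$ at $-1$. By (1.2), the reduced form $g_{i,s}=A[h_{i,s}]+r+s\rho_i$ has pseudo-true function $h_{i,s}$, and it is regular. As $s\downarrow0$, $h_{i,s}''$ tends to $h_*''$ on $\{q\ne0\}$ and to $c\,\mathrm{sign}(q_{\rho_i})$ on $\{q=0\}$. Letting $s\downarrow0$ and then $i\to\infty$ gives $g_{i,s}\to g_0$.

**Part b.** If the bound binds, $q$ is analytic and not identically zero. So it has finitely many zeros, and $h_*$ is a perfect spline.

Fix the number of knots $K$ and the sign of the first piece. The spline has $K+2$ parameters, and it satisfies the $K+2$ equations $\langle g_0-A[h_*],A[\phi]\rangle=0$. If regularity fails, one of the following also holds:

- $q''(1)=0$ or $q''(-1)=0$.
- $q'(\tau_j)=0$ at some knot.
- $q(t)=q'(t)=0$ at an interior point $t$ that is not a knot. We treat $t$ as a further parameter.

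Each case gives $p+1$ equations $\langle g_0,v_i(\vartheta)\rangle=c_i(\vartheta)$ for some $\vartheta$ in an open subset of $\mathbb R^p$. The $v_i$ and $c_i$ are locally Lipschitz, and the $v_i(\vartheta)$ are linearly independent by Assumption 1.1.ii.

We finish with the covering argument of Bulinskaya's lemma. Cover a compact set of parameters by $O(\epsilon^{-p})$ balls of radius $\epsilon$. If $\|g_0\|\le R$ and the equations hold somewhere in a ball, they hold to within $O(\epsilon)$ at its center. This has probability $O(\epsilon^{p+1})$, because the Gaussian vectors $(\langle g_0,v_i(\vartheta)\rangle)_i$ have uniformly bounded densities on the compact set. Let $\epsilon\to0$ and take a countable union. ∎

### Proof of Theorem 2.2

**Step 1: Expansion of the objective.** Let $\psi_\delta=(\varepsilon-r)A[\delta]+r\delta$. We claim that, uniformly in $\delta$, $\mathbb G_n[\psi_\delta]=O_p(1)\|\delta\|_V$ and:

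$$\begin{aligned}\hat Q_n(h_*+\delta)-\hat Q_n(h_*)={}&\big(\|A[\delta]\|+o_p(n^{-1/4})\|\delta\|_V\big)^2-2\langle r,A[\delta]\rangle\\&-2n^{-1/2}\mathbb G_n[\psi_\delta]+o_p(n^{-1/2})\|\delta\|_V\end{aligned}\tag{B.1}$$

The left side is $\hat m^\top\hat\Sigma_n^{-1}\hat m-2\mathbb P_n[\Psi_n\varepsilon]^\top\hat\Sigma_n^{-1}\hat m$, where $\hat m=\mathbb P_n[\Psi_n\delta]$. Each term is homogeneous in $\delta$, so take $\|\delta\|_V\le1$. Write $f=A[\delta]=\int\delta(x)k_x\,dx$, $f_n=\Pi_nf$ and $r_n=\Pi_nr$. Then $\|f-f_n\|\le2\rho_n$ and $\|r-r_n\|\le\|g_0-\Pi_ng_0\|+C\rho_n$.

Under Assumption 2.1.i, Rudelson's inequality gives $\|\hat\Sigma_n-I\|_{op}=O_p(\sqrt{L_n\log L_n/n})$ (Belloni *et al.* (2015), Lemma 6.2). Lemma A.1 gives $|\hat m-E\hat m|=O_p(\sqrt{L_n/n})$. Since $|E\hat m|=\|f_n\|$, the square root of the quadratic term is $\|f\|+o_p(n^{-1/4})$.

For the linear term we have the identity:

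$$\mathbb P_n[\Psi_n\varepsilon]^\top\hat\Sigma_n^{-1}\hat m=\mathbb P_n[r_n\delta+f_n(\varepsilon-r_n)]+\mathbb P_n[\Psi_n(\varepsilon-r_n)]^\top\hat\Sigma_n^{-1}\mathbb P_n[\Psi_n(\delta-f_n)]$$

In the last product, the first vector has mean zero and is $O_p(\sqrt{L_n/n})$. The second equals $\hat m-E\hat m-(\hat\Sigma_n-I)E\hat m$. So the product is $O_p(L_n\sqrt{\log L_n}/n)=o_p(n^{-1/2})$.

The first term on the right has mean $\langle r,f\rangle-\langle r-r_n,f-f_n\rangle=\langle r,f\rangle+o(n^{-1/2})$. Its summand differs from $\psi_\delta$ by:

$$(r_n-r)\delta-(r_n-r)f+(f_n-f)(\varepsilon-r_n)$$

Apply $\mathbb G_n$ to these three pieces. The first is $o_p(1)$ by Lemma A.1. The other two are bounded by $\int|\mathbb G_n[(r_n-r)k_x]|\,dx$ and $\int|\mathbb G_n[(\Pi_nk_x-k_x)(\varepsilon-r_n)]|\,dx$, whose expectations are $O(\|r-r_n\|)$ and $O(\rho_n)$. This proves (B.1). Lemma A.1 and the same integral bound give $\mathbb G_n[\psi_\delta]=O_p(1)$.

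**Step 2: Growth of the population objective.** Suppose $|q|\ge\kappa d^m$ with $m\ge2$, and let $h_*+\delta\in\mathcal H$, so that $|\delta''|\le2c$. Let $s(t)$ be the zero of $q$ nearest to $t$. Write $\delta=v+\xi$, where:

$$v(x)=\delta(-1)+\delta'(-1)(x+1)+\int(x-s(t))_+\,\delta''(t)\,dt$$

We have $\|(\cdot-t)_+-(\cdot-s)_+\|_V=|t-s|$. Splitting the integral at $d=\ell$ and using (1.3):

$$\|\xi\|_V\le\int d\,|\delta''|\le C\ell^2+C\ell^{1-m}D(\delta)$$

Optimize over $\ell$. The function $v$ lies in a fixed finite-dimensional space on which $A$ is injective, so $\|v\|_V\le C(\|A[\delta]\|+\|\xi\|_V)$. Therefore:

$$\|\xi\|_V\le CD(\delta)^{2/(m+1)},\qquad\|\delta\|_V\le C\big(D(\delta)^{1/2}+D(\delta)^{2/(m+1)}\big)\tag{B.2}$$

**Step 3: Part b.** Let $\hat\delta=\hat h_n-h_*$ and $\Delta_n=\|\hat\delta\|_V$. By (B.1) and the definition of $\hat h_n$:

$$\tfrac12D(\hat\delta)\le O_p(n^{-1/2})\Delta_n+o_p(n^{-1/2})\Delta_n^2+o_p(1/n)\tag{B.3}$$

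By (B.2), $D(\hat\delta)\ge C^{-1}\min\{\Delta_n^2,\Delta_n^{(m+1)/2}\}$. For $m\ge3$ it follows that, with probability approaching one, $\Delta_n\le1$ and $\Delta_n^{(m+1)/2}\le O_p(n^{-1/2})\Delta_n+o_p(1/n)$. Hence $\Delta_n=O_p(n^{-1/(m-1)})$. A nonzero analytic $q$ has finitely many zeros, each of finite order, which gives the last claim.

**Step 4: Part a.** A regular $q$ satisfies $|q|\ge\kappa d^2\ge\kappa d^3$. So $\Delta_n=O_p(n^{-1/2})$, and (B.3) gives $D(\hat\delta)=O_p(1/n)$. By (B.2) with $m=2$, $\hat\delta=\phi^\top\zeta+\xi$ with $\|\xi\|_V=O_p(n^{-2/3})$ and $|\zeta|=O_p(n^{-1/2})$.

The coefficient $\zeta_j$ of $(x-\tau_j)_+$ is the integral of $\hat\delta''$ over the cell $\{t:s(t)=\tau_j\}$. Because $q\hat\delta''\le0$, the function $\hat\delta''$ has opposite signs on the two sides of $\tau_j$. So $\int_J|\hat\delta''|\ge|\zeta_j|$ for one side $J$ of the cell. Take $\lambda=|q'(\tau_j)\zeta_j|/(2c)$. Then:

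$$\int_J|q||\hat\delta''|\ge\lambda|\zeta_j|-2c\int_J(\lambda-|q|)_+=\frac{|q'(\tau_j)|}{4c}\zeta_j^2\,(1+o_p(1))$$

Substituting into (B.1):

$$\hat Q_n(\hat h_n)-\hat Q_n(h_*)\ge\zeta^\top\Gamma\zeta-2\zeta^\top\mathbb P_n[\psi]+o_p(1/n)\tag{B.4}$$

Let $\zeta^\dagger=\Gamma^{-1}\mathbb P_n[\psi]$. Move each knot of $h_*$ by $|\zeta_j^\dagger|/(2c)$, in the direction that changes the integral of the second derivative by $\zeta_j^\dagger$. Then add the affine part of $\phi^\top\zeta^\dagger$. With probability approaching one the result lies in $\mathcal H$. By (B.1) it satisfies (B.4) with equality and with $\zeta^\dagger$ in place of $\zeta$.

Near-optimality of $\hat h_n$ now gives $(\zeta-\zeta^\dagger)^\top\Gamma(\zeta-\zeta^\dagger)=o_p(1/n)$. This is the expansion, and the central limit theorem completes the proof. ∎

### Proof of Theorem 3.1

We use repeatedly that $C^N=b^{o(1)}$, that $\lceil tN\rceil!=b^{-t+o(1)}$ for fixed $t>0$, and that positive powers of $b$ vanish faster than any power of $1/N$.

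We have $\Theta_b-h_0\subseteq\mathcal D_b$. Projections are non-expansive, so also $h_*-h_0\in\mathcal D_b$ whenever $|u_0|_\infty\le b$. Steps 1 to 3 show that, uniformly over $\delta\in\mathcal D_b$ and $x\in[-1,1]$:

$$-w_-(x)-o(1)\le N^2\delta(x)\le w_+(x)+o(1)\tag{B.5}$$

Step 4 shows that these bounds are attained.

**Step 1: Low frequencies are negligible.** Let $x(\theta)=T^{-1}(\cos\theta)$. This function is smooth, even and periodic, with $|x'(\theta)|=\sigma(x(\theta))$. Let $G(\theta)=(a\sigma\delta)(x(\theta))$, and let $\nu$ be the image of $a\delta\,dx$ under $T$. The $j$th Fourier coefficient of $G$ is $\pi^{-1}$ times the $\nu$-integral of the Chebyshev polynomial of degree $|j|$. The absolute coefficients of that polynomial sum to at most $3^{|j|}$.

Since $A[\delta]=\Lambda(S)F_\nu(S)$, we have $\|F_\nu\|_{L_2[-s_0,s_0]}\le Cb$. Fix $\epsilon\in(0,1)$. By Lemma A.2 with $M=\lceil N\rceil$, the Fourier coefficients with $|j|\le(1-\epsilon/2)N$ are at most $b^{\epsilon/2+o(1)}$. The others are bounded.

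Multiplication by a fixed smooth periodic function convolves these coefficients with a rapidly decreasing sequence. So for any fixed smooth multiple of $G$, the part of its Fourier series with $|j|<(1-\epsilon)N$ has $C^2$ norm $o(N^{-3})$.

**Step 2: Interior points.** Fix $x_0=x(\theta_0)$ with $0<\theta_0<\pi$. Put $\alpha=c-h_0''(x_0)$ and $\beta=c+h_0''(x_0)$. Let $0\le\chi\le1$ be a smooth periodic cutoff with small support that equals one near $\theta_0$.

The function $F(\theta)=\chi(\theta)\delta(x(\theta))$ is a smooth multiple of $G$, and $F''=\chi\sigma^2\delta''+o(1)$ by (1.1). Remove its low frequencies using Step 1. If the support and $b$ are small enough, the second derivative of the remainder lies between $-(1+\epsilon)\sigma(x_0)^2\beta$ and $(1+\epsilon)\sigma(x_0)^2\alpha$. Lemma A.3.b then gives, near $x_0$:

$$-\frac{1+\epsilon}{(1-\epsilon)^2}w_-(x_0)-o(1)\le N^2\delta\le\frac{1+\epsilon}{(1-\epsilon)^2}w_+(x_0)+o(1)$$

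A finite cover yields (B.5) on compact subsets of $(-1,1)$.

**Step 3: Endpoints.** Fix a small $\eta>0$. Let the cutoff $\chi$ equal one on $[-\eta,\eta]$ and vanish on the rest of the period outside $[-2\eta,2\eta]$. The function $\chi\sigma\delta$ is a smooth multiple of $G$ and is bounded by $C\eta|\delta|_\infty$. Step 1 and Lemma A.3.a give, for every interval $J\subseteq[x(\eta),1]$:

$$\Big|\int_J\delta\Big|\le C\eta|\delta|_\infty/N+o(N^{-3})$$

On an interval of length $\ell$, $\delta$ is within $c\ell^2$ of an affine function. So there $|\delta|\le C(\ell^{-1}\sup_J|\int_J\delta|+\ell^2)$, with the supremum over subintervals. Taking $\ell=\sqrt\eta/N$:

$$N^2|\delta(x)|\le C\sqrt\eta\,N^2|\delta|_\infty+C\eta+o(1),\qquad x\in[x(\eta),1]$$

Here $C$ does not depend on $\eta$, and the same bound holds near $-1$. One sufficiently small $\eta$, together with Step 2, shows that $N^2|\delta|_\infty=O(1)$. Letting $\eta\to0$ then completes (B.5).

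**Step 4: Attainment.** Let $x_b=x(\theta_b)\to x_0=x(\theta_0)$, with $\theta_b,\theta_0\in(0,\pi)$, and keep $\alpha$ and $\beta$ from Step 2. Let $R$ be a Fejér mean of $\mathcal E$ with $R(0)\ge(1-\epsilon)W(\alpha,\beta)$. It is a trigonometric polynomial with no constant term, and $-\beta\le R''\le\alpha$. For an integer $l$, define:

$$\chi(\theta)=\kappa\sin^4\theta\,\cos^{2l}\Big(\frac{\theta-\theta_0}2\Big),\qquad\omega(\theta)=\chi(\theta)\,\frac{T'}{a\sigma^2}(x(\theta))$$

Choose $\kappa$ so that $\omega(\theta_0)=1-\epsilon$; this choice does not depend on $l$. With $M=\lceil(1+\epsilon)N\rceil$, set $f(\theta)=M^{-2}\chi(\theta)R(M(\theta-\theta_b))$ and:

$$\delta(x(\theta))=\frac{T'}{a}(x(\theta))\,\big(f(\theta)-f(-\theta)\big),\qquad0\le\theta\le\pi$$

We have $d\theta/dx=-1/\sigma$ and $d^2\theta/dx^2=O(\sin^{-3}\theta)$. The factor $\sin^4\theta$ absorbs these singularities, so uniformly in $\theta$:

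$$\delta''(x(\theta))=\omega(\theta)R''(M(\theta-\theta_b))-\omega(-\theta)R''(-M(\theta+\theta_b))+O(1/M)$$

On a small neighborhood of $\theta_0$, $0\le\omega\le1-\epsilon/2$ for every $l$, and $h_0''$ is close to $h_0''(x_0)$. On the rest of $[-\pi,\pi]$, $\omega\to0$ uniformly as $l\to\infty$. Recall that $|h_0''|_\infty<c$. So we can fix $l$ large enough that $h_0+\delta\in\mathcal H$ for small $b$, and:

$$\liminf_{b\to0}N^2\delta(x_b)\ge\Big(\frac{1-\epsilon}{1+\epsilon}\Big)^2w_+(x_0)-\epsilon$$

The function $f(\theta)-f(-\theta)$ is a sine polynomial with frequencies at least $M-l-4$. Hence for every polynomial $P$ of degree at most $M-l-6$:

$$\int a\,\delta\,P(T)\,dx=\int_0^\pi\big(f(\theta)-f(-\theta)\big)P(\cos\theta)\sin\theta\,d\theta=0$$

Expanding $\exp(T(x)S)$ gives $|A[\delta]|_\infty\le C^M/(M-l-5)!=o(b)$. Since $|u|_\infty<1$, we have $h_0+\delta\in\Theta_b$ for small $b$.

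As $\epsilon$ is arbitrary, $\liminf N^2(\bar\theta-h_0)(x_b)\ge w_+(x_0)$. This also holds if $x_b\to\pm1$, because $w_+(\pm1)=0$ and $h_0\in\Theta_b$. Together with (B.5) this gives uniform convergence of the upper envelope. The lower envelope follows on replacing $(h_0,u)$ by $(-h_0,-u)$.

Finally, the violation $u_0=A[\delta]$ has $|u_0|_\infty\le b$ and pseudo-true function $h_0+\delta$. With (B.5) this gives the limit of $N^2\,bias(b)$ under either definition. ∎

### Proof of Theorem 3.2

Let $\delta=h_*-h_0$, so that $r=bu-A[\delta]$ and $\|r\|\le b$.

**Step 1: The switching function is not too small.** We choose integers $j=j(b)$ with:

$$j/N\to1,\qquad(b\,j!)^{1/j}\to\infty,\qquad|\langle u,e_j\rangle|\ge C^{-j}$$

Under (3.1), take $j=\lceil(1+\epsilon)N\rceil$ with $\epsilon\to0$ sufficiently slowly. Under the $\limsup$ condition, take $j$ along a subsequence on which the third property holds and set $b=(\log j)^j/j!$. The rest of the proof is the same in both cases.

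The function $e_j$ is orthogonal to $\Lambda(S)S^i$ for $i<j$. Expanding the exponential therefore gives $|\langle A[\delta],e_j\rangle|\le C^j/j!$. By the choice of $j$, $|\langle r,e_j\rangle|\ge bC^{-j}$ for small $b$.

Define $\nu$ by $\int f\,d\nu=E[r(Z)\Lambda(S)f(S)]/b$. Its support and total variation are bounded, and $q''(x)=b\,a(x)F_\nu(T(x))$. Apply (A.1) to $P_j$, and Lemma A.2 on $[-1,1]$ with $M=2j$:

$$C^{-j}\le\Big|\int P_j\,d\nu\Big|\le C^jj!\,\big(\|F_\nu\|_{L_2[-1,1]}+1/(2j)!\big)$$

Since $j!=b^{-1+o(1)}$ and $(2j)!=b^{-2+o(1)}$, some $y_1\in[-1,1]$ has $|F_\nu(y_1)|\ge b^{1+o(1)}$. In particular the bound binds, and $h_*$ is a perfect spline by Theorem 2.1.b.

**Step 2: The total number of knots.** If there are $K$ knots, then $q$ has at least $K+2$ zeros in $[-1,1]$. By Rolle's theorem, $F_\nu$ has at least $K$ zeros there. It is entire, with $|F_\nu(y)|\le Ce^{C|y|}$. Jensen's formula on the disc of radius $N$ centered at $y_1$ gives:

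$$K\log(N/2)\le CN+(1+o(1))\log(1/b)$$

Hence $K\le(1+o(1))N$.

**Step 3: Part a.** For a compact interval $J\subset(-1,1)$, let $\gamma_J$ be the value of $\gamma$ at $\alpha=\min_J(c-h_0'')$ and $\beta=\min_J(c+h_0'')$. Lemma A.4 gives:

$$K_J+4\ge|J|\sqrt{\gamma_J/(2\,\mathrm{osc}_J\delta)}\tag{B.6}$$

By (B.5), $N^2\,\mathrm{osc}_J\delta\le\max_Jw_++\max_Jw_-+o(1)$. As $J$ shrinks to a point $x$, $\gamma_J$ tends to $\gamma(x)=(c^2-h_0''(x)^2)/(2c)$. Moreover, $w_++w_-=\pi^2\sigma^2\gamma/2$. Summing (B.6) over fine partitions of compact subintervals of $I\cap(-1,1)$ therefore yields:

$$\liminf\frac{K_I}N\ge\frac1\pi\int_I\frac{dx}{\sigma(x)}$$

The right side equals one for $I=[-1,1]$. Apply the same bound to the intervals that make up the complement of $I$. Step 2 then gives the matching upper bound.

**Step 4: Parts b and c.** Take $x_0$ in the interior of $I$ and a small compact interval $J\subset I$ around it. By (B.6) and part a:

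$$\liminf N^2\,\mathrm{osc}_J\delta\ge\frac{\pi^2\gamma_J}2\,|J|^2\Big(\int_J\frac{dx}{\sigma}\Big)^{-2}$$

As $J$ shrinks, the right side tends to $w_+(x_0)+w_-(x_0)$. This is the full oscillation that (B.5) permits. So for any $\epsilon>0$, if $J$ is small and then $b$ is small, $N^2\max_J\delta$ is within $\epsilon$ of $w_+(x_0)$ and $N^2\min_J\delta$ is within $\epsilon$ of $-w_-(x_0)$. With Theorem 3.1 this proves part b.

Since $x_0$ can be any point of $(-1,1)$, it also follows that $N^2|\delta|_\infty\to\max\{|w_+|_\infty,|w_-|_\infty\}$. This is the limit of $N^2\,bias(b)$. Finally, $N^2(h_{mid}-h_0)\to(w_+-w_-)/2$ uniformly, and at each point:

$$\frac{|w_+-w_-|}2=\frac{|h_0''|}{3c+|h_0''|}\max\{w_+,w_-\}$$

Taking suprema proves part c. ∎
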